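# A One-Step Proof of the Convergence Bounds for the Mini-Batch Quasi-Newton Proximal Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Image reconstruction with nonlinear physical models leads to nonconvex composite problems whose full gradient is expensive. For such problems, Hong, Pham, Yavneh, and Unser introduced a mini-batch quasi-Newton proximal method (BQNPM) and proved a three-part convergence theorem. We derive all three parts, with the same constants and stepsize ranges, from one deterministic inequality for a single step. Its proof uses the optimality condition, the descent lemma, and Young's inequality once each, and completes one square. The Polyak–Łojasiewicz bound then needs neither conditioning on the past nor unbiased gradients, so it extends to cyclic sampling. Two clauses of the original statement need interpretation. We specify them and show by examples that the stronger readings are false.

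## 1. Introduction

Many reconstruction tasks in computational imaging take the form

$$
\min_{x\in\mathcal C}\ \Phi(x)\equiv F(x)+\bar h(x),\qquad F=\frac1S\sum_{s=1}^S F_s. \tag{1.1}
$$

Here $\mathcal C\subset\mathbb R^N$ is nonempty, closed, and convex. The smooth, possibly nonconvex function $F_s$ measures the misfit to the $s$-th subset of the data, and $\bar h$ is a convex regularizer, such as a multiple of the total variation. Hong *et al.* [1] proposed BQNPM for (1.1). Each iteration evaluates one gradient $\nabla F_s$ and takes a proximal step in a quasi-Newton metric. Their theorem [1, Section 5] bounds the step lengths under cyclic and random sampling, and the objective gap under the proximal Polyak–Łojasiewicz (PL) inequality of Karimi *et al.* [2].

Bounds on the step lengths follow a classical pattern, found in Ghadimi *et al.* [3]. The PL bound is harder, because the PL inequality concerns a proximal model built from the exact gradient, whereas the algorithm minimizes a model built from an inexact one. Li and Li [4] handled this by comparing each step with an auxiliary exact proximal step. Kim *et al.* [5] compared the two model values, with an error involving the diameter of the domain. Fatkhullin and He [6] used a Lyapunov function containing a Moreau envelope, which also makes the noise term vanish with the stepsize. These analyses use a fixed geometry and stepsizes no larger than the inverse smoothness constant. Wang *et al.* [7] treated quasi-Newton metrics with variance reduction.

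For smooth problems there is a shortcut. Li *et al.* [8, Lemma 2] use polarization to control both the step and the true gradient in one inequality, valid for any gradient estimate. This is the closest precedent for our argument. However, the coefficient of the step in that inequality has the wrong sign for long stepsizes, which the theorem in [1] allows.

## 2. Contributions and Roadmap

The proof in [1, Appendix E] first bounds the steps. To reach the PL bound, it expands the objective a second time, now around the optimal value of the random model, and feeds the step bound back in to absorb a term of the wrong sign. It then returns to the exact model by changing the metric, conditioning, using unbiasedness, and interchanging a minimum with an expectation.

We remove the second expansion, the feedback, and the probabilistic comparison of models. The first expansion already contains an inner product of two vectors. One is the step, and the other controls the PL quantity. Applying Young's inequality to *whichever is longer* bounds both at once. This gives the following.

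- One deterministic inequality (Lemma 5.2) yields all three bounds by telescoping. For the step bounds alone it reduces to the classical argument; the saving is that the same calculation gives the PL bound.
- The PL bound extends to biased gradients, cyclic sampling, and short stepsizes.
- The PL bound is stated in [1] for $x_k$, although the sum derived there involves $x_{k-1}$. We prove both versions. A scalar lemma (Lemma 5.3), used for nothing else, supplies the change of index.

Section 3 fixes notation, and Section 4 recalls BQNPM. Section 5 states the results, and Section 6 gives two examples that delimit them. Section 7 concludes. The appendices contain the proofs.

## 3. Preliminaries

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|z\|_W^2=\langle Wz,z\rangle$ for a symmetric matrix $W\succ0$. Let $\Phi^*=\inf_{\mathcal C}\Phi$. For $x,y\in\mathcal C$ and $a>0$, set

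$$
\begin{aligned}
\ell_x(y)&=\langle\nabla F(x),y-x\rangle+\bar h(y)-\bar h(x),\\
\mathcal D(x,a)&=-\frac2a\min_{y\in\mathcal C}\Big(\ell_x(y)+\frac1{2a}\|y-x\|^2\Big).
\end{aligned}
$$

In [1], the latter is denoted $\mathcal D_{\bar h}^{\mathcal C}(x,\nabla F(x),I_N,a)$. If $\nabla F$ is $\kappa$-Lipschitz, the descent lemma [9, Lemma 5.7] reads

$$
\Phi(y)-\Phi(x)\le\ell_x(y)+\frac\kappa2\|y-x\|^2. \tag{3.1}
$$

### 3.2. Weighted Proximal Step

Given $x\in\mathcal C$, $g\in\mathbb R^N$, and $W\succ0$, let

$$
x^+=\arg\min_{y\in\mathcal C}\Big(\langle g,y-x\rangle+\frac12\|y-x\|_W^2+\bar h(y)\Big). \tag{3.2}
$$

Strong convexity gives a unique minimizer. It satisfies the usual optimality condition

$$
\bar h(y)-\bar h(x^+)\ge\langle W(x-x^+)-g,\ y-x^+\rangle\qquad(y\in\mathcal C). \tag{3.3}
$$

To see this, compare $x^+$ with $x^++t(y-x^+)$ in (3.2), use the convexity of $\bar h$, divide by $t$, and let $t\downarrow0$.

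## 4. The Mini-Batch Quasi-Newton Proximal Method

BQNPM starts from $x_0\in\mathcal C$ and uses prescribed stepsizes $a_k$. (Feasibility of $x_0$ is also used in [1, Appendix C].) At iteration $k$, it selects an index $s_k$ and obtains $x_k=x^+$ from (3.2) with

$$
x=x_{k-1},\qquad g=\nabla F_{s_k}(x_{k-1}),\qquad W=B_k/a_k.
$$

*Strategy I* selects $s_k$ cyclically, and *Strategy II* samples it uniformly. For $k\le S$ the metric is $B_k=\alpha_{s_k}I$, with given constants $\alpha_s>0$. Afterwards, $B_k=\frac1S\sum_sB_s^k$.

Each $B_s^k=\tau I+uu^{\mathsf T}$ is a safeguarded symmetric rank-one estimate. It is built from a pair $z=x'-x''$, $m=\nabla F_s(x')-\nabla F_s(x'')$, where $x',x''$ are earlier iterates. The safeguards involve constants $\delta_2,\tau_{\max}>0$ and ensure that

- $\min\{\delta_2/2,\alpha_s\}\le\tau\le\max\{\tau_{\max},\alpha_s\}$;
- if $u\ne0$, then $\tau\le\tau_{\max}$, $\ \langle m-\tau z,z\rangle>\delta_2\|z\|^2$, and $u=(m-\tau z)/\sqrt{\langle m-\tau z,z\rangle}$.

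Following [1, Appendix D], we regard the lower bound on $\tau$ as enforced at every output. The pseudocode in [1] tests it only within the damping loop.

We write $\Delta_k=x_k-x_{k-1}$ for the step and $e_k=\nabla F(x_{k-1})-\nabla F_{s_k}(x_{k-1})$ for the gradient error.

## 5. Convergence Analysis

Each of the next three assumptions is implied by the assumption with the same number in [1].

**Assumption 5.1.** The function $\bar h:\mathbb R^N\to\mathbb R$ is convex, and $\Phi^*>-\infty$. Each $F_s$ is differentiable, with $\|\nabla F_s\|\le\xi$ and $\kappa$-Lipschitz gradient.

**Assumption 5.2.** There is $\varrho>0$ such that $\mathcal D(x,a)\ge2\varrho(\Phi(x)-\Phi^*)$ for all $x\in\mathcal C$. We require this only at the values $a=a_k/\overline\kappa$ where [1] applies it, with $\overline\kappa$ as in (5.1).

**Assumption 5.3.** At every iteration, $\mathbb E\|e_k\|^2\le\sigma^2$.

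The first lemma provides the constants that appear in the theorem.

**Lemma 5.1.** *Under Assumption 5.1, there are constants $0<\underline\kappa\le\overline\kappa$ such that, in every run,*

$$
\underline\kappa I\preceq B_k\preceq\overline\kappa I\qquad\text{for all }k. \tag{5.1}
$$

From now on, $\underline\kappa$ and $\overline\kappa$ are any constants satisfying (5.1). For $0<a<2\underline\kappa/(1+\kappa)$, define

$$
c(a)=\frac{\underline\kappa}{2\underline\kappa-(1+\kappa)a},\qquad
w(a)=\frac{2\underline\kappa-(1+\kappa)a}{2a},\qquad
q(a)=\frac{a}{2\overline\kappa\max\{1,c(a)\}}.
$$

Let $c_k,w_k,q_k$ be their values at $a_k$. Then $c_k=1+\frac{a_k(1+\kappa)-\underline\kappa}{2\underline\kappa-(1+\kappa)a_k}$, as in [1], and $c_k\ge1$ exactly when $a_k\ge\underline\kappa/(1+\kappa)$.

**Lemma 5.2 (One step).** *Let Assumption 5.1 hold. Take any $x\in\mathcal C$, $g\in\mathbb R^N$, $\underline\kappa I\preceq B\preceq\overline\kappa I$, and $0<a<2\underline\kappa/(1+\kappa)$. Then the step (3.2) with $W=B/a$ satisfies*

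$$
\max\Big\{w(a)\|x^+-x\|^2,\ q(a)\,\mathcal D(x,a/\overline\kappa)\Big\}
\le\Phi(x)-\Phi(x^+)+\frac12\|\nabla F(x)-g\|^2. \tag{5.2}
$$

**Lemma 5.3 (Change of index).** *If $b,r_0\ge0$, $\theta_k\in[0,1]$, and $r_k\le(1-\theta_k)r_{k-1}+b$ for $1\le k\le K$, then $\sum_{k=1}^K\theta_kr_k\le r_0+Kb$.*

**Theorem 5.4 (Hong, Pham, Yavneh, and Unser [1]).** *Let Assumption 5.1 hold, and run BQNPM for $K$ iterations with $0<a_k<2\underline\kappa/(1+\kappa)$.*

*(1) With Strategy I and $e^*=2(S-1)^2\xi^2/S^2$,*

$$
\min_{k\le K}\|\Delta_k\|^2\le\frac{\Phi(x_0)-\Phi^*+Ke^*}{\sum_{k=1}^Kw_k}.
$$

*(2) With Strategy II and Assumption 5.3,*

$$
\mathbb E\Big[\min_{k\le K}\mathbb E\big[\|\Delta_k\|^2\mid x_{k-1}\big]\Big]
\le\min_{k\le K}\mathbb E\|\Delta_k\|^2
\le\frac{\mathbb E[\Phi(x_0)-\Phi^*]+K\sigma^2/2}{\sum_{k=1}^Kw_k}.
$$

*(3) In the setting of (2), suppose also that Assumption 5.2 holds and that $a_k>\underline\kappa/(1+\kappa)$. With $p_k=a_k/(2\overline\kappa c_kK)$,*

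$$
\sum_{k=1}^Kp_k\,\mathbb E[\Phi(x_k)-\Phi^*]\le\frac{\mathbb E[\Phi(x_0)-\Phi^*]}{2\varrho K}+\frac{\sigma^2}{4\varrho}.
$$

*The same bound holds with $x_{k-1}$ in place of $x_k$.*

Appendices A–C prove the lemmas, and Appendix D proves the theorem.

**Remark 5.5 (Reading the original statement).** All right-hand sides above are those of [1]. Two left-hand sides need comment.

- In (2), the statement in [1] has no outer expectation, so its left-hand side is random. As an almost-sure bound, it is false (Section 6.1).
- In (3), the left-hand side is written in [1] as $\mathbb E[\Phi(x_{k^*})-\Phi^*]$, with $\mathrm{Prob}\{k^*=k\}=p_k$. Our sum is that expression written out. Maximizing over $a_k$ shows that $P=\sum_kp_k\le\underline\kappa/(2\overline\kappa(1+\kappa))<1$, so these weights are not a probability distribution. If $k^*$ is drawn independently with probabilities $p_k/P$, the right-hand side must be divided by $P$. This factor cannot be omitted (Section 6.2).

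Also, Assumption 5.3 of [1] prescribes uniform sampling at every iteration, whereas the pseudocode begins with one cyclic pass. If that pass is kept, (2) and (3) apply with $x_S$ as the starting point.

**Remark 5.6 (Extensions).** The proof uses the sampling rule only through a bound $\frac12\mathbb E\|e_k\|^2\le b$. Hence (3) also holds for Strategy I, or any other order, with $\sigma^2$ replaced by $2e^*$. If one sets $p_k=q_k/K$, the lower bound on $a_k$ is unnecessary.

## 6. Examples

In both examples, $N=1$, $\bar h=0$, and each $F_s$ is a quadratic with second derivative $\kappa$ on a compact interval $\mathcal C$. Outside $\mathcal C$, let $F_s''$ decrease continuously to zero within distance one and then remain zero. This makes $F_s$ globally Lipschitz and twice continuously differentiable, as [1] requires. We take $\alpha_s=\tau_{\max}=\kappa$, for which the rank-one routine of [1] returns $\tau=\kappa$ and $u=0$. Thus $B_k=\underline\kappa=\overline\kappa=\kappa$.

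### 6.1. The Expectation in Part (2)

Let $\mathcal C=[0,1]$, $S=16$, and $F_s(x)=\frac12(x-y_s)^2$, with $y_1=1$ and all other $y_s=0$. Take $a_k=1/2$. Then $w_k=1$, $\sigma^2=15/256$, and $x_k=(x_{k-1}+y_{s_k})/2$. Under uniform sampling,

$$
\mathbb E[\Delta_k^2\mid x_{k-1}]=\tfrac14\Big(\big(x_{k-1}-\tfrac1{16}\big)^2+\tfrac{15}{256}\Big),
$$

which is at least $1/16$ whenever $x_{k-1}\ge1/2$.

Let $x_0=1/2$ and $K=3$. On the event $s_1=s_2=1$, which has positive probability, all three conditional expectations are at least $1/16$. The right-hand side of (2) is $(49/3+15)/512<1/16$. So the bound does not hold almost surely.

Nor can a cyclic first pass be counted under the variance of uniform sampling. With $x_0=1/16$, $K=1$, and $s_1=1$ prescribed, we get $\Delta_1^2=225/1024$, while the right-hand side is $15/512$.

### 6.2. The Weights in Part (3)

Let $\mathcal C=[-1,1]$, $S=K=1$, $F(x)=\frac92x^2$, $x_0=1$, and $a_1=3/2\in(0.9,1.8)$. Then $\sigma=0$ and $\mathcal D(x,1/6)=81x^2$, so we may take $\varrho=9$. The right-hand side of (3) is $\Phi(x_0)/18$. Any probability distribution on $\{1\}$ selects $x_1=-1/2$, whose gap is $\Phi(x_0)/4$. So the weights cannot be normalized while keeping the same right-hand side.

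## 7. Conclusion

The three convergence bounds for BQNPM follow from the single inequality (5.2). That inequality holds for every gradient estimate and every metric with the given spectral bounds. The dependence of the quasi-Newton matrix on the current sample therefore needs no separate treatment, and one argument covers both cyclic and random sampling.

## Appendix A. Proof of Lemma 5.1

Since $\|m\|\le\kappa\|z\|$, the safeguards give $\|u\|^2\le(\kappa+\tau_{\max})^2/\delta_2$. The eigenvalues of $\tau I+uu^{\mathsf T}$ lie in $[\tau,\tau+\|u\|^2]$, and averaging preserves matrix bounds. Hence (5.1) holds with

$$
\underline\kappa=\min\{\delta_2/2,\ \min_s\alpha_s\},\qquad
\overline\kappa=\max\{\max_s\alpha_s,\ \tau_{\max}+(\kappa+\tau_{\max})^2/\delta_2\}.\qquad\square
$$

## Appendix B. Proof of Lemma 5.2

Let $R$ be the right-hand side of (5.2), and set

$$
e=\nabla F(x)-g,\qquad d=x-x^+,\qquad v=d+W^{-1}e,\qquad M=\max\{\|d\|_W^2,\|v\|_W^2\}.
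$$

Since $W\succeq(\underline\kappa/a)I$, both $\|d\|^2$ and $\|v\|^2$ are at most $aM/\underline\kappa$.

Adding $\langle\nabla F(x),y-x^+\rangle$ to both sides of (3.3) gives $\ell_x(y)-\ell_x(x^+)\ge\langle Wv,y-x^+\rangle$. With $\varepsilon=-\ell_x(x^+)-\langle Wv,d\rangle$, this reads

$$
\ell_x(y)\ge\langle Wv,y-x\rangle-\varepsilon\qquad(y\in\mathcal C), \tag{B.1}
$$

and $y=x$ shows that $\varepsilon\ge0$. (This rewriting is the standard transport of a subgradient [10, Chapter XI].)

The inner product of $v$ and $d$ has two expressions:

$$
\langle Wv,d\rangle=\|d\|_W^2+\langle e,d\rangle=\|v\|_W^2-\langle e,v\rangle.
$$

Choose the one whose first term is $M$. Young's inequality gives

$$
\langle Wv,d\rangle\ge M-\frac{aM}{2\underline\kappa}-\frac12\|e\|^2.
$$

By the descent lemma (3.1) at $y=x^+$,

$$
R\ \ge\ \varepsilon+\langle Wv,d\rangle-\frac\kappa2\|d\|^2+\frac12\|e\|^2
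\ \ge\ \varepsilon+\Big(1-\frac{(1+\kappa)a}{2\underline\kappa}\Big)M
\ =\ \varepsilon+\frac{M}{2c(a)}. \tag{B.2}
$$

Both claims follow from (B.2). First, $M\ge\underline\kappa\|d\|^2/a$ gives $R\ge w(a)\|d\|^2$. Second, by (B.1) and $W\preceq(\overline\kappa/a)I$,

$$
\begin{aligned}
\frac{a}{2\overline\kappa}\,\mathcal D(x,a/\overline\kappa)
&\le\varepsilon-\min_{y\in\mathbb R^N}\Big(\langle Wv,y-x\rangle+\frac12\|y-x\|_W^2\Big)\\
&=\varepsilon+\frac12\|v\|_W^2\ \le\ \varepsilon+\frac M2\ \le\ \max\{1,c(a)\}\,R.\qquad\square
\end{aligned}
$$

## Appendix C. Proof of Lemma 5.3

We may assume $b>0$, since the case $b=0$ follows in the limit. Let $t_0=r_0+b$ and $t_k=(1-\theta_k)t_{k-1}+b$. By induction, $t_k\ge\max\{r_k,b\}$.

The function $V(t)=t-b\ln t$ is convex on $(0,\infty)$, is minimal at $b$, and satisfies $V'\le1$. Since $V'(t_k)=(1-\theta_k)t_{k-1}/t_k$,

$$
\theta_kt_k-b=(1-\theta_k)(t_{k-1}-t_k)\le V'(t_k)(t_{k-1}-t_k)\le V(t_{k-1})-V(t_k).
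$$

The two sides of the first inequality differ by $(1-\theta_k)(t_{k-1}-t_k)^2/t_k$. Summing gives

$$
\sum_{k=1}^K\theta_kr_k-Kb\le V(r_0+b)-V(b)\le r_0.\qquad\square
$$

## Appendix D. Proof of Theorem 5.4

For any choice of $s_k$,

$$
\|e_k\|\le\frac1S\sum_{s\ne s_k}\|\nabla F_s(x_{k-1})-\nabla F_{s_k}(x_{k-1})\|\le\frac{2(S-1)\xi}{S}.
$$

Thus $\frac12\mathbb E\|e_k\|^2\le b$, with $b=e^*$ in part (1), where nothing is random, and $b=\sigma^2/2$ in parts (2) and (3).

Let $r_k=\mathbb E[\Phi(x_k)-\Phi^*]\ge0$. We may assume $r_0<\infty$. Apply Lemma 5.2 to iteration $k$ and take expectations. Inductively, every $r_k$ is finite, and

$$
\max\Big\{w_k\,\mathbb E\|\Delta_k\|^2,\ q_k\,\mathbb E\,\mathcal D(x_{k-1},a_k/\overline\kappa)\Big\}\le r_{k-1}-r_k+b. \tag{D.1}
$$

*Parts (1) and (2).* Summing (D.1) gives $\sum_kw_k\mathbb E\|\Delta_k\|^2\le r_0+Kb$, and a minimum is at most a weighted mean. The first inequality in (2) follows from the tower property.

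*Part (3).* Here $c_k>1$, so $\theta_k:=2\varrho q_k=2\varrho Kp_k$. By (D.1) and Assumption 5.2,

$$
\theta_kr_{k-1}\le r_{k-1}-r_k+b. \tag{D.2}
$$

Summing and dividing by $2\varrho K$ proves the bound for $x_{k-1}$.

The bound for $x_k$ follows from (D.2) and Lemma 5.3 once we know that $\theta_k\le1$. If $\Phi$ is constant on $\mathcal C$, the bound is trivial. Otherwise, take $x\in\mathcal C$ with $\Phi(x)>\Phi^*$ and apply Lemma 5.2 with $g=\nabla F(x)$, $B=\underline\kappa I$, and $a=a_k$. Together with Assumption 5.2, it gives

$$
\theta_k(\Phi(x)-\Phi^*)\le\Phi(x)-\Phi(x^+)\le\Phi(x)-\Phi^*,
$$

so $\theta_k\le1$. $\square$
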